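# Error Exponents of Model Selection for Bayesian Networks with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the probability of selecting the wrong model can decrease when the candidates are Bayesian networks with hidden variables. For every finite set of intersecting discrete models, nested or not, the smallest prior-averaged error probability is $N^{-\kappa}$ up to logarithmic factors, where $\kappa$ is a computable rational number. We give $\kappa$ in closed form for pairs of naive Bayesian networks with any numbers of hidden states and enough links. Under a positivity assumption we also find it for the two-class naive Bayesian network against an arbitrary network without hidden variables. The standard BIC score attains $\kappa$ for compact curved exponential families. With hidden variables it need not, and the known corrections do not repair it: the standard, adjusted and singular BIC scores can all be confined to the exponent $1/2$ while $\kappa$ is arbitrarily large.

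## 1 INTRODUCTION

The reason to choose a model by its posterior probability is that no other rule is wrong less often. Suppose that a model $M_i$ is drawn with probability $\pi_i$, its parameters are drawn from their prior, and a data set of $N$ examples is generated. The Bayesian rule then errs with the smallest possible probability, which for two models is

$$\mathcal E_N^*=\sum_{\text{data}}\min\{\pi_1P(\text{data}\mid M_1),\ \pi_2P(\text{data}\mid M_2)\}.$$

We ask how small $\mathcal E_N^*$ is, and how much is lost when the marginal likelihoods are replaced by asymptotic scores.

These scores come from expansions of the form

$$\ln P(\text{data}\mid M)=\ell_M-\lambda_M(q)\ln N+O(\ln\ln N),\tag{1}$$

where $\ell_M$ is the maximum log-likelihood and the averaged sufficient statistics are held at a fixed positive $q\in M$. In linear and curved exponential families $\lambda_M$ is half the dimension, which gives the standard BIC score (Schwarz, 1978; Haughton, 1988). Networks with hidden variables are stratified exponential families (Geiger, Heckerman, King & Meek, 2001). Using the method of Watanabe (2001), Rusakov and Geiger (2002) showed that $\lambda_M(q)$ drops at the singular points of the two-class naive Bayesian model, and proposed an adjusted BIC score. Further coefficients have since been computed (e.g., Zwiernik, 2011; Yamazaki & Kaji, 2013). The singular BIC of Drton and Plummer (2017) combines such coefficients without requiring knowledge of $q$.

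Rusakov and Geiger (2002) argued that the standard score leads to incorrect selections, and called for formulas that are uniform near the singularities. They later gave fixed statistics for which the two scores rank two models differently (Rusakov & Geiger, 2005). Singular points have prior probability zero, however, so this does not tell us how often a score is wrong.

For nested regular models the error probability is well understood (Rubin & Sethuraman, 1965; Johnson & Truax, 1978; Ingster, 1983; see also Datta, Polson, Sokolov & Zantedeschi, 2026). The closest work that involves singularities is that of Lin, Uhler, Sturmfels and Bühlmann (2014), who compute the volume of parameters on which a partial correlation test can be misled. We know of no earlier determination of the rate of $\mathcal E_N^*$ for general networks with hidden variables.

We show that this rate exists and is rational (Theorem 4), and we compute it for two basic problems: choosing the classes and links of a naive Bayesian network (Theorem 5), and choosing between a hidden common cause and direct dependencies (Theorem 6). The rate is often set by distributions that approach a singularity more slowly than $N^{-1/2}$. The data reject the singularity there, yet the marginal likelihood still differs from its regular approximation by a power of $N$. As a result, scores built on Eq. 1 can lose an arbitrarily large power of $N$ (Theorem 7). For example, between a binary hidden cause and a Markov chain on $n$ binary features, the optimal error on positive distributions is about $N^{-(n-2)/2}$. The standard, adjusted and singular BIC scores all err with probability at least $N^{-1/2-o(1)}$.

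Section 2 reduces the error probability to an overlap integral, and Section 3 applies the reduction to curved exponential families. Section 4 defines the naive Bayesian models. Section 5 states the main results, whose proofs are in the Appendix. Section 6 lists open problems.

## 2 ASYMPTOTIC APPROXIMATIONS

Let $\Upsilon$ be the simplex of distributions on the $D$ joint states of the observed variables. A *model* is a polynomial map $\theta:\Omega\to\Upsilon$ with no identically zero coordinate, where $\Omega\subset[0,1]^k$ is compact, semialgebraic, and the closure of its interior. Every discrete Bayesian network is of this kind. We write $M$ also for the image $\theta(\Omega)$. Throughout we assume:

**A1** Bounded density. *Each $\pi_i$ is positive, and each prior density lies between two positive constants on $\Omega_i$.*

We fix $\delta\ge0$ and count the errors made when all true probabilities are at least $\delta$. The choice $\delta=0$ gives the ordinary error probability. Let $\nu_i$ be the image in $\Upsilon$ of the prior of $M_i$, restricted to $\{\theta\ge\delta\}$. The *error* of a selection rule $\hat M$ is

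$$\mathcal E_N(\hat M)=\sum_i\pi_i\int P_\theta(\hat M\ne M_i)\,d\nu_i(\theta),$$

and $\mathcal E_N^*$ is its minimum over all rules, randomized or not.

The letters $c,C$ denote positive constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to such constants. All bounds are for large $N$. A quantity is *negligible* if it is $O(N^{-a})$ for every $a$.

Let $K$ be the Kullback–Leibler divergence and let $h(p,q)=|\sqrt p-\sqrt q|$ be the Hellinger distance. Recall that $h^2\le K$ and $|p-q|\le2h$, and that samples of size $N$ from $p$ and $q$ are within $\sqrt N\,h(p,q)$ in total variation. Away from the boundary of $\Upsilon$, $h$ is comparable to the Euclidean distance.

Let $Y$ be the empirical distribution of a sample from $\theta$, and let $W=NK(Y\|\theta)$. By Agrawal (2020, Theorem I.2), for all $\theta$, $N$ and $x\ge 0$,

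$$P_\theta(W\ge x)\le C(1+x)^De^{-x}.\tag{2}$$

So, apart from a negligible probability, $W\le\ln^2N$ and $h(Y,\theta)\le\epsilon_N:=\ln N/\sqrt N$.

For $z\in\mathbb R^D$ let $B(z,\epsilon)=\{\theta:|\sqrt\theta-z|\le\epsilon\}$. The *overlap* of two models is

$$\mathbb J(\epsilon)=\epsilon^{-D}\int_{\mathbb R^D}\min\{\nu_1(B(z,\epsilon)),\ \nu_2(B(z,\epsilon))\}\,dz.$$

**Lemma 1 (Overlap Approximation)** *For two models, with a negligible term added on the right,*

$$\mathbb J\big(1/(4\sqrt N)\big)\lesssim\mathcal E_N^*\lesssim\mathbb J(2\epsilon_N).$$

*Proof.* The lower bound is a localized form of the method of Le Cam (1973). Let $\epsilon=1/(4\sqrt N)$ and $B=B(z,\epsilon)$. For $\theta_1,\theta_2\in B$, every rule satisfies $P_{\theta_1}(\hat M\ne M_1)+P_{\theta_2}(\hat M\ne M_2)\ge1/2$. Hence

$$\sum_i\int_BP_\theta(\hat M\neq M_i)\,d\nu_i\ge\tfrac12\min_i\nu_i(B).$$

Integrating over $z$ gives the claim.

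For the upper bound, draw $z$ uniformly within distance $\epsilon_N$ of $\sqrt Y$, and select the model with the larger $\nu_i(B(z,2\epsilon_N))$. The density of $z$ is $O(\epsilon_N^{-D})$, and $\theta\in B(z,2\epsilon_N)$ apart from a negligible probability. So the error under $M_i$ is at most $C\epsilon_N^{-D}$ times the integral of $\nu_i(B(z,2\epsilon_N))$ over those $z$ at which it is the smaller mass. ∎

The asymptotic form of semialgebraic volumes is known (Comte, Lion & Rolin, 2000), but $\mathbb J$ integrates a minimum of two volumes. The next lemma gives an approximate integration that stays among semialgebraic functions, where minima are harmless. It iterates Kolmogorov's inequality for weak $L^1$ functions.

**Lemma 2** *For every semialgebraic $f:P\times[0,1]^k\to[0,1]$ there is a semialgebraic $\tilde f:P\to[0,1]$ such that, for all $p\in P$ and $0<u<1$,*

$$\tilde f(p)\le\int f(p,w)\,dw\le\int f(p,w)^u\,dw\le(1-u)^{-k}\tilde f(p)^u.$$

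*Proof.* For $k=1$ put $\tilde f(p)=\sup_{s>0}s\cdot\text{length}\{w:f(p,w)\ge s\}$. The set in braces is a union of boundedly many intervals whose endpoints are semialgebraic in $(p,s)$, so $\tilde f$ is semialgebraic. The first inequality is Markov's. The decreasing rearrangement of $f(p,\cdot)$ is at most $\tilde f(p)/w$, which gives the last. For general $k$, apply this to one variable at a time. ∎

## 3 APPLICATION OF THE OVERLAP METHOD

As a first application we show that the standard BIC score loses no power of $N$ in the classical setting. The first step is used again in the Appendix.

If the true distribution $\theta$ lies in $M_i$, then

$$\ell_j-\ell_i\le W-Nh(Y,M_j)^2.\tag{3}$$

Consider scores $\ell_i-\text{pen}_i$ with penalties of size $O(\ln N)$. By Eq. 3, apart from a negligible probability, $M_j$ can be preferred to the true model $M_i$ only if

$$h(\theta,M_j)\le3\epsilon_N\quad\text{and}\quad W\ge\text{pen}_j-\text{pen}_i.\tag{4}$$

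Now let $\delta=0$, and suppose that $\nu_i(B(\sqrt q,\epsilon))\asymp\epsilon^{d_i}$ uniformly for $q\in M_i$. This holds for a compact curved exponential family in the interior of $\Upsilon$ whose prior is comparable to surface measure. Take $\text{pen}_i=\frac{d_i}2\ln N$.

Let $\mathcal N$ be the size of a maximal $\epsilon_N$-separated set among the points of $M_i$ that are within $3\epsilon_N$ of $M_j$. The first condition of Eq. 4 has prior mass $O(\mathcal N\epsilon_N^{d_i})$. By Eq. 2, the error under $M_i$ is therefore at most $\mathcal N\epsilon_N^{\max(d_1,d_2)}(\ln N)^C$, plus a negligible term. On the other hand, the $z$ within $\epsilon_N/2$ of the square roots of the separated points show that

$$\mathbb J(5\epsilon_N)\gtrsim\mathcal N\epsilon_N^{\max(d_1,d_2)}.$$

So the error of BIC is at most $\mathbb J(5\epsilon_N)(\ln N)^C$, plus a negligible term. By Theorem 4 below, this is optimal up to logarithmic factors.

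## 4 NAIVE BAYESIAN MODELS

Let $X_1,\dots,X_n$ be binary features. The naive Bayesian model $M(r,A)$ has a hidden variable with $r$ states, linked to the features in $A\subseteq\{1,\dots,n\}$. Its distributions are

$$\theta(x)=\sum_{j=1}^rt_j\prod_{l=1}^na_{jl}^{x_l}(1-a_{jl})^{1-x_l},$$

where $a_{jl}$ does not depend on $j$ for $l\notin A$. It has $n+(r-1)(|A|+1)$ parameters.

We write $M_H$ for the model with two states and all links, and assume $n\ge3$ for it. Its singular set $S$ consists of the distributions that need at most two links, and has dimension $n+1$. The subset $S'$ consists of the product distributions.

**Theorem 3 (Rusakov & Geiger, 2002)** *At positive $q\in M_H$, the coefficient $\lambda_{M_H}(q)$ of Eq. 1 is $(2n+1)/2$ outside $S$, $(2n-1)/2$ on $S\setminus S'$, and $(n+1)/2$ on $S'$.*

For a directed acyclic graph $G$ on the features, $M_G$ is the Bayesian network without hidden variables. We write its number of parameters as $n+g$, so that $g=\sum_l(2^{|pa(l)|}-1)$. Its coefficient is $(n+g)/2$ at every positive point.

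## 5 MAIN RESULTS

The first result applies to all models of Section 2.

**Theorem 4** *Consider finitely many models that satisfy A1, and any $\delta\ge0$. If the supports of the $\nu_i$ are pairwise disjoint, then $\mathcal E_N^*$ is exponentially small. Otherwise there is a rational $\kappa\ge0$ such that*

$$cN^{-\kappa}\le\mathcal E_N^*\le N^{-\kappa}(\ln N)^C.$$

*For two models, $c\,\epsilon^{2\kappa}\le\mathbb J(\epsilon)\le\epsilon^{2\kappa}|\ln\epsilon|^C$ for small $\epsilon$. For more models, $\kappa$ is the minimum over pairs. It does not depend on the choice of priors within A1. If the models and $\delta$ are specified with rational coefficients, then $\kappa$ can be computed by an algorithm.*

We call $\kappa$ the *error exponent*. The algorithm uses quantifier elimination and is impractical, so explicit formulas are needed. We begin with two naive Bayesian networks.

**Theorem 5** *Let $M_i=M(r_i,A_i)$, where $(r_1,A_1)\neq(r_2,A_2)$, $2\le r_1\le r_2$ and $|A_2|\ge2\lceil\log_2r_2\rceil$. Assume A1 and $0\le\delta\le4^{-n-1}$.*

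1. *If $A_2\not\subseteq A_1$, then $2\kappa=r_2-1$.*

2. *If $A_2\subseteq A_1$, then, reading a fraction with denominator zero as $\infty$,*

$$2\kappa=r_2-1-\min\Big\{r_1-1,\ \frac{r_2-r_1}{|A_1\setminus A_2|}\Big\}.$$

3. *Suppose that $A_1\cap A_2$ contains disjoint sets $I,I'$, each with at least $\log_2r_2$ features. Let $s_1\ge s_2\ge\dots$ be the singular values of the two-way table of $(X_I,X_{I'})$ under $Y$, and let $V(Y)=\prod_{j\ge2}(1+Ns_j^2)^{1/2}$. Give $M(r,A)$ the score*

$$\ell_M-\frac{n+r-1}2\ln N-|A|\ln V(Y).\tag{5}$$

*Selection by this score has error $N^{-\kappa+o(1)}$.*

At a typical point of $M(r,A)$, $V$ has order $N^{(r-1)/2}$ and Eq. 5 is the standard BIC score. At a product distribution $V$ is bounded, and for $r=2$ we recover the coefficient of Theorem 3 on $S'$. Between these cases the penalty varies continuously.

The next theorem compares a hidden common cause with an arbitrary structure of direct dependencies. It uses an analogue of the positivity assumption in Theorem 3.

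**Theorem 6** *Consider $M_H$ and $M_G$, for any $G$. Assume A1 and*

**A2** Positive distributions. *$0<\delta\le4^{-n-1}$.*

*A* configuration *consists of a node, called the hub, numbers $y,\sigma\in[0,1]$ with $\sigma=0$ or $y=1$, and a number $x_j\in[0,y]$ for each other node $j$, such that:*

- *$x_j=0$ if $j$ is not adjacent to the hub;*
- *$x_i+x_j\le y$ if $i,j$ are nonadjacent parents of the hub;*
- *$x_i+x_j\le y+\sigma$ for all other nonadjacent neighbors $i,j$ of the hub.*

*Put $\gamma=\max_{i\ne j}(x_i+x_j-y-\sigma)_+$ and*

$$f_H=1+(n-2)y+2\sigma-\sum_jx_j,\qquad f_G=g-2\gamma-\sum_jx_j.$$

*Then $2\kappa$ is the minimum of $\max\{f_H,f_G\}$ over all configurations.*

This is a minimum of $O(n^3)$ linear programs. The following cases are worked out in the Appendix. Here $\Delta$ is the maximum degree, and trees and stars are directed away from a root.

| Graph $G$ | Error exponent $\kappa$ |
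|---|---|
| no edges | $1/2$ |
| Markov chain | $(n-2)/2$ |
| spanning tree | $\big(n-1-\max\{\Delta/2,\ \Delta-2\}\big)/2$ |
| star with $k\ge2$ leaves, plus $k$ isolated nodes | $k(3k-1)/(8k-4)$ |
| arbitrary | between $(g-\Delta-2)/2$ and $\max\{g,1\}/2$ |

The ordinary Bayesian rule attains these exponents without knowing $\delta$. Up to exponentially small terms, distributions $\theta\ge\delta$ produce only statistics $Y\ge3\delta/4$, and such statistics come only from $\theta\ge\delta/2$. Its error is thus at most the optimal error for $\delta/2$, which has the same exponent.

We now turn to the existing scores. For each model $M$, fix a finite list of submodels that includes $M$. On each listed submodel $M'$, let $\lambda_M$ have a constant value $\lambda_M(M')$ outside a subset of lower dimension. Fix a threshold $c_N=N^{o(1)}$, and call $M'$ *plausible* if $\ell_M-\ell_{M'}\le c_N$. A score is *pointwise* if it equals $\ell_M-\lambda\ln N+o(\ln N)$, where $\lambda$ lies between the smallest and the largest $\lambda_M(M')$ over plausible $M'$.

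The standard BIC score is pointwise. So is the adjusted BIC score, when the singularity type is chosen by likelihood ratio tests with such a threshold.

The singular BIC is also pointwise, for any finite list of submodels. Its exponential $L_M$ is a weighted average of the terms $e^{\ell_M}N^{-\lambda_M(M')}(\ln N)^{O(1)}$, with weights proportional to $\pi_{M'}L_{M'}$. Thus $L_M=e^{\ell_M}N^{O(1)}$ for every $M$, and submodels with $\ell_M-\ell_{M'}>\ln^2N$ have negligible weight.

**Theorem 7** *Assume A1 and $0\le\delta\le4^{-n-1}$.*

1. *Let $M_G$ have fewer parameters than $M_H$, and let $\Delta\ge2$. Every pointwise score for this pair has error at least $N^{-1/2-o(1)}$.*

2. *If $G$ is the star with isolated nodes in the table, then every score whose penalties do not depend on the data has error at least $cN^{-1/2}$.*

3. *In Theorem 5, if $M_2$ has fewer parameters than $M_1$, then the standard BIC score has error at least $cN^{-(r_1-1)/2}$. If $A_2\subsetneq A_1$, then every score whose penalties do not depend on the data has error at least $cN^{-\max\{r_1-1,\,r_2-r_1\}/2}$.*

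For example, compare three classes linked to 20 features with five classes linked to 8 of them. The score of Eq. 5 attains $\kappa=23/12$, while no data-independent penalty has an exponent above $1$.

The star is a submodel of $M_H$, obtained by making its center a copy of the hidden variable. So the loss is unbounded even when a network is compared with one of its own submodels. For large $k$, the distributions that force the optimal rate lie at distance about $N^{-3/8}$ from $S'$. A test recognizes them as nonsingular, and a pointwise score then charges $M_H$ too much. In this precise sense the uniform formulas requested by Rusakov and Geiger are necessary.

Without A2 the exponent of Theorem 6 can be smaller, because a node with many children may be almost constant. The loss of pointwise scores remains unbounded, however. For $\delta=0$, a graph with $k$ components that are single edges has $\kappa\ge(k-1)/2$ (see the Appendix). Adding one path on three nodes to $k$ disjoint edges makes the first part of Theorem 7 applicable.

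## 6 FUTURE WORK

Our results concern exponents and leave the following problems open.

1. Determine the logarithmic factors and the constant in $\mathcal E_N^*$.

2. Extend Theorem 6 to $\delta=0$ and to more than two hidden states.

3. Find a score as simple as Eq. 5 that attains $\kappa$ for general networks, and determine the exponent of WBIC (Watanabe, 2013), which Theorem 7 does not cover.

# APPENDIX: PROOFS

By A1, we may use uniform priors in all estimates that hold up to constants.

## PROOF OF THEOREM 4

For nonnegative numbers $w_i$, the quantity $\sum_iw_i-\max_iw_i$ lies between $\max_{i<j}\min(w_i,w_j)$ and $\sum_{i<j}\min(w_i,w_j)$. So it suffices to treat two models. If their supports are disjoint, choosing the support nearest to $Y$ has exponentially small error by Eq. 2. Otherwise $\mathbb J(\epsilon)>0$ for all $\epsilon$.

The mass $\nu_i(B(z,\epsilon))$ is comparable to the integral over $\omega$ of a semialgebraic indicator function of $(z,\epsilon,\omega)$. Lemma 2 gives a semialgebraic approximation $m_i(z,\epsilon)$ to it. Apply the lemma again to $f=\min(m_1,m_2)$, integrating $z$ over the cube $[-1,2]^D$ after rescaling. We obtain a semialgebraic function $\tilde f$ of one variable such that, for all $0<u<1$,

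$$\tilde f(\epsilon)\lesssim\epsilon^D\mathbb J(\epsilon)\lesssim(1-u)^{-C}\int f^u\,dz\lesssim(1-u)^{-C-D}\tilde f(\epsilon)^u.$$

The function $\tilde f$ is positive, so its Puiseux expansion gives $\tilde f(\epsilon)\asymp\epsilon^{D+2\kappa}$ with $\kappa$ rational. Taking $u=1-1/|\ln\epsilon|$ gives the bounds on $\mathbb J$. Lemma 1 then gives those on $\mathcal E_N^*$.

Each step in the construction of $\tilde f$ is effective by cylindrical algebraic decomposition (Basu, Pollack & Roy, 2006). For rational $a$, the statement $\tilde f(\epsilon)\asymp\epsilon^a$ is a decidable sentence about the real field. Enumerating the rationals therefore finds $\kappa$. ∎

## PROOF OF THEOREM 5

For $\{i,j\}=\{1,2\}$ put $n_i=|A_i\setminus A_j|$ and

$$f_i(x)=r_i-1+(n_i-1)x,\qquad 2\kappa_0=\min_{0\le x\le r_1-1}\max\{f_1(x),f_2(x)\}.$$

If $n_2\ge1$, the minimum is at $x=0$. If $n_2=0$, it is at $x=\min\{r_1-1,(r_2-r_1)/n_1\}$. Thus $\kappa_0$ is the value claimed for $\kappa$.

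**Lower bound on the error.** Fix $x\in[0,r_1-1]$ and let $y=x/(r_1-1)$. Draw a random $q\in M(r_1,A_1\cap A_2)$ with all free feature parameters uniform on $[3/8,5/8]$, and with $t_2,\dots,t_{r_1}$ uniform on $[0,\epsilon^{1-y}/r_2]$. Lift $q$ to a point $\theta_i\in M_i$ in two steps:

- For each feature in $A_i\setminus A_j$, perturb its parameter in classes $2,\dots,r_1$ independently and uniformly within $\pm\epsilon^y/8$.
- Add $r_i-r_1$ classes. Their weights are uniform on $[0,\epsilon/r_2]$ and are taken from class 1. Their linked parameters are uniform on $[1/4,3/4]$.

The lifted parameter is uniform on a set $\mathcal B_i(x)\subset\Omega_i$ of volume

$$\asymp\epsilon^{(r_1-1)(1-y)+(r_1-1)n_iy+r_i-r_1}=\epsilon^{f_i(x)}.$$

Moreover $q,\theta_i\ge4^{-n}$ and $h(\theta_i,q)=O(\epsilon)$. Hence $\nu_i(B(z,C\epsilon))\gtrsim\epsilon^{f_i(x)}P(q\in B(z,\epsilon))$ for both $i$. Integrating the minimum over $z$ gives $\mathbb J(C\epsilon)\gtrsim\epsilon^{\max_if_i(x)}$. So $\kappa\le\kappa_0$.

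**Two estimates.** Consider $M(r,A)$ and a set $I\subset A$ with $2^{|I|}\ge r$. Let $U_I$ be the matrix whose $r$ columns are the class-conditional distributions of $X_I$, and let $Q=U_I\,\text{diag}(t)$. Such matrices are standard in identifiability proofs (Allman, Matias & Rhodes, 2009).

Let $D_I$ be an $r\times r$ minor of $U_I$. It has degree at most one in each parameter. It is not identically zero, since the columns can be any point masses. We have $\int_0^1|\alpha w+\beta|^{-u}dw\le C_u|\alpha|^{-u}$ for $0<u<1$. Induction on the number of variables gives the first of the bounds

$$E|D_I|^{-u}<\infty,\qquad E(t_1\cdots t_r)^{-u}<\infty\qquad(0<u<1),\tag{6}$$

and the second is a Dirichlet integral.

Next let $l\in A\setminus I$ have parameter vector $a\in[0,1]^r$. The vectors $P(X_I=\cdot\,,X_l=1)$ and $P(X_I=\cdot)$ are $Qa$ and $Q\mathbf 1$. Suppose that $\theta$ is within $O(\epsilon)$ of a model in which $X_l$ is isolated. Then $Qa$ lies within $O(\epsilon)$ of the segment $[0,1]\,Q\mathbf 1$.

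This neighborhood is covered by $O(1/\epsilon)$ balls of radius $O(\epsilon)$. The preimage of each ball in the cube has volume $\lesssim\prod_{j\le r}\min\{1,\epsilon/s_j(Q)\}$. Also $s_1(Q)\ge c$, because $Q\mathbf 1$ is a probability vector. So, given $Q$, the condition on $a$ has probability

$$\lesssim\prod_{j=2}^r\min\{1,\ \epsilon/s_j(Q)\}.\tag{7}$$

Given $Q$, these conditions are independent for different $l$.

**First claim.** Work in $M_2$, with $l\in A_2\setminus A_1$ and $I=A_2\setminus\{l\}$. Since $\prod_js_j(Q)\ge|D_I|\prod_jt_j$, the bound in Eq. 7 is

$$\lesssim\Big(\epsilon^{r_2-1}\big/\big(|D_I|\textstyle\prod_jt_j\big)\Big)^u.$$

By Eq. 6, $\mathbb J(\epsilon)\lesssim\nu_2\{h(\theta,M_1)\le2\epsilon\}\le C_u\epsilon^{(r_2-1)u}$ for every $u<1$. Hence $2\kappa\ge r_2-1$.

**Second and third claims.** The hypothesis of the third claim holds when $A_2\subseteq A_1$. So it remains to show that the score of Eq. 5 has error at most $N^{-\kappa_0+o(1)}$.

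Let $M_i$ be true. The table of $(X_I,X_{I'})$ under $\theta$ is $QU_{I'}^T$. It has rank at most $r_i$, and its singular values are at most $1$. Therefore

$$V(\theta)\ge N^{(r_i-1)/2}\,|D_ID_{I'}|\prod_jt_j.$$

Divide the values of $V(\theta)$ into $O(\ln N)$ ranges $[v,2v)$, and write $v=N^{x/2}$. By Eq. 6 and Markov's inequality, such a range has prior mass at most $N^{-(r_i-1-x)/2+o(1)}$.

An error requires both conditions of Eq. 4. The singular values of the table are $O(s_j(Q))$. So, by Eq. 7, each of the $n_i$ features that are linked only in $M_i$ multiplies the mass by at most $N^{o(1)}/v$. The part of the range that satisfies the first condition thus has mass at most $N^{-f_i(x)/2+o(1)}$. It is empty unless $x\le r_1-1+o(1)$, because the tables of $M_1$ have rank at most $r_1$.

When $h(Y,\theta)\le\epsilon_N$, the singular values under $Y$ and $\theta$ differ by $O(\epsilon_N)$. Hence $\ln V(Y)=\ln v+O(\ln\ln N)$, and

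$$\text{pen}_j-\text{pen}_i=\tfrac12\big(f_j(x)-f_i(x)\big)\ln N+O(\ln\ln N).$$

By Eq. 2, the second condition has probability at most $N^{-(f_j(x)-f_i(x))_+/2+o(1)}$. Each range therefore contributes at most $N^{-\max\{f_1(x),f_2(x)\}/2+o(1)}\le N^{-\kappa_0+o(1)}$. ∎

## USEFUL TRANSFORMATIONS

In $M_H$ let the hidden variable be $H\in\{0,1\}$. Put $t=P(H=1)$, $a_l=P(X_l=1\mid H=1)$ and $b_l=P(X_l=1\mid H=0)$. By symmetry we may assume $t\le1/2$. Put

$$v=t(1-t),\qquad u_l=a_l-b_l,\qquad p_l=b_l+tu_l.$$

As in Geiger et al. (2001), we describe $\theta$ by the means $p_l$ and the central moments $z_J=E\prod_{l\in J}(X_l-p_l)$. This change of coordinates is polynomial in both directions, hence bi-Lipschitz on $\Upsilon$.

**Hub coordinates.** Suppose $vu_1\ne0$, and define

$$c_j=vu_1u_j\quad(j\ge2),\qquad\alpha=\frac1{vu_1^2},\qquad\beta=\frac{1-2t}{vu_1}.$$

The variable $Z=(H-t)/(vu_1)$ has mean zero and satisfies $Z^2=\beta Z+\alpha$. Given $H$, the mean of $X_j-p_j$ is $c_jZ$ for $j\ge2$, and that of $X_1-p_1$ is $Z/\alpha$. Let $\phi_0=0$, $\phi_1=1$ and $\phi_{k+1}=\beta\phi_k+\alpha\phi_{k-1}$, so that $EZ^{k}=\alpha\phi_{k-1}$. For $J\subseteq\{2,\dots,n\}$ of size $k\ge1$,

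$$z_J=\alpha\phi_{k-1}\prod_{j\in J}c_j,\qquad z_{J\cup\{1\}}=\phi_k\prod_{j\in J}c_j.\tag{8}$$

Both coefficients are polynomials in $(\alpha,\beta)$ of degree at most $k-1$. In particular $z_{1j}=c_j$, $z_{23}=\alpha c_2c_3$ and $z_{123}=\beta c_2c_3$.

**Distance to $M_G$.** Fix a topological order $\prec$ of $G$. For nonadjacent $j\prec i$, let $S_{ij}=pa(i)\cup\{l:l\prec j\}$. A common neighbor of $i$ and $j$ that is a child of both lies outside $S_{ij}$. Any other common neighbor precedes $i$, so it is a parent of $i$ and lies in $S_{ij}$.

**Lemma 8** *Let $\delta>0$. For $\theta\in M_H$ with $\theta\ge\delta$,*

$$h(\theta,M_G)\asymp\max_{i,j\ \text{nonadjacent}}\ t\,|u_iu_j|\prod_{l\in S_{ij}}(1-|u_l|).$$

*Proof.* For each value $x_S$ of the variables in $S=S_{ij}$, consider the determinant of the $2\times2$ table $\theta(X_i=\cdot\,,X_j=\cdot\,,x_S)$. These polynomials vanish on $M_G$, so they are $O(h(\theta,M_G))$.

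Conversely, suppose that all of them are at most $\eta$ in absolute value. Start from $\theta(x_i\mid x_{pa(i)})$ and add the other predecessors of $i$ to the condition in increasing order. Each step changes the conditional probability by $O(\eta)$. So $\theta$ is within $O(\eta)$ of $\prod_i\theta(x_i\mid x_{pa(i)})\in M_G$.

On $M_H$ the determinant equals $vu_iu_j\prod_{l\in S}P(x_l\mid H=1)P(x_l\mid H=0)$. Summing its absolute value over $x_S$ produces the factors $a_lb_l+(1-a_l)(1-b_l)$. Each of these lies between $(1-u_l^2)/2$ and $1-|u_l|$. ∎

Finally, on $\{\theta\ge\delta\}$ with $\delta>0$, the parameters of $M_G$ are bi-Lipschitz coordinates. Hence

$$\nu_G(B(z,\epsilon))\lesssim\epsilon^{n+g}.\tag{9}$$

The reverse inequality holds for balls centered at points of $M_G$ whose probabilities are all at least $5\delta/4$.

## PROOF OF THEOREM 6

Let $2\kappa_0$ be the minimum in the statement, and let $L=|\ln\epsilon|$. By Theorem 4 it suffices to show that $\epsilon^{2\kappa_0}\lesssim\mathbb J(\epsilon)\lesssim\epsilon^{2\kappa_0}L^C$.

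**Upper bound on the overlap.** Discard the parameters for which $t$, some $|u_l|$ or some $1-|u_l|$ is below $\epsilon^a$, with $a$ large. Their mass is $O(\epsilon^a)$.

Split the remaining parameters according to the order of the $|u_l|$, and relabel so that $|u_1|\ge\dots\ge|u_n|$. Node 1 will be the hub. Split further into $O(L^{n+2})$ dyadic boxes

$$t\in(T/2,T],\qquad|u_l|\in(U_l/2,U_l],\qquad1-|u_1|\in(R/2,R],$$

keeping only the points with $\theta\ge\delta$.

A minimum is subadditive in each argument, so we may bound the contribution of each box to $\mathbb J(\epsilon)$ separately. A box contributes only if it has a point within $2\epsilon$ of $M_G$. By Eq. 9, its contribution is then

$$\lesssim\min\{\text{mass of the box},\ \mathcal N\epsilon^{n+g}\},\tag{10}$$

where $\mathcal N$ is the number of $\epsilon$-balls needed to cover its image. Define $y$, $x_j$ and $\sigma$ by

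$$\epsilon^{1-y}=\max\{\epsilon,TU_1^2\},\qquad\epsilon^{1-x_j}=\max\{\epsilon,TU_1U_j\},\qquad\epsilon^\sigma=\max\{\epsilon,R\}.$$

Then $1\ge y\ge x_2\ge\dots\ge x_n\ge0$ and $0\le\sigma\le1$.

*Constraints.* Each $X_l$ equals $H$ or $1-H$, according to the sign of $u_l$, except with probability at most $1-|u_l|$. Together with A2, this has two consequences.

- The features $X_1$ and $X_2$ indicate different values of $H$ with probability at least $\delta$. So $1-|u_l|\ge\delta/2$ for all $l\ge2$.
- One of $p_1$ and $1-p_1$ is within $R$ of $t$. So either $R>\delta/2$, or else $t\ge\delta/2$ and $|u_1|\ge1/2$. That is, either $\sigma=O(1/L)$ or $y=1-O(1/L)$.

By the first consequence, only the hub matters in the product of Lemma 8. For $j$ not adjacent to the hub, the lemma gives $x_j=O(1/L)$. If $x_i,x_j>0$, then $TU_iU_j=\epsilon^{1+y-x_i-x_j}$, and the lemma gives the remaining constraints of the theorem up to $O(1/L)$. Those constraints are automatic when $x_i=0$ or $x_j=0$, and the last one is also automatic when $\sigma=1$.

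Set $\sigma=0$ or $y=1$ as appropriate, and replace $x_j$ by $(x_j-C/L)_+$. This gives a configuration within $O(1/L)$ of $(y,\sigma,x)$. Such a change affects $\epsilon^{f_H}$ and $\epsilon^{f_G}$ only by constant factors.

*Mass.* The pair $(a_1,b_1)$ ranges over an area $O(U_1R^2)$. Also $U_j/U_1\le\epsilon^{y-x_j}$. So the mass of the box is

$$\lesssim R^2\,T\prod_lU_l\le R^2\,TU_1^2\prod_{j\ge2}\frac{U_j}{U_1}\le\epsilon^{f_H}.$$

*Covering number.* Put $C_j=TU_1U_j$ and $\Lambda=16/(TU_1^2)$. The box lies in the convex region $|c_j|\le C_j$, $|\alpha|,|\beta|\le\Lambda$, and $C_j\Lambda\le16$. By Eq. 8, on this region the derivatives of all central moments are $O(1)$ in each $c_j$ and $O(C_2C_3)$ in $\alpha$ and $\beta$. It therefore suffices to use a grid of mesh $\epsilon$ in $p$ and $c$, and of mesh $\epsilon/(C_2C_3)$ in $\alpha$ and $\beta$.

There are $O(\epsilon^{-n-\sum x_j})$ cells for $(p,c)$. Fix one of them and the sign of $u_1$. We claim that $(\alpha,\beta)$ then ranges over a set of diameter $O(\Lambda\epsilon^\sigma)$. This is clear if $R>\delta/2$. Otherwise $t$ and $|u_1|$ are bounded below, and both are determined to within $O(R+\epsilon)$, which proves the claim.

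The number of cells for $(\alpha,\beta)$ is therefore

$$\lesssim\max\{1,\ TU_2U_3\,\epsilon^{\sigma-1}\}^2\le\epsilon^{-2\gamma}.$$

Thus $\mathcal N\epsilon^{n+g}\lesssim\epsilon^{f_G}$. By Eq. 10, every box contributes $O(\epsilon^{2\kappa_0})$.

**Lower bound on the overlap.** Fix a configuration. Label the hub 1, and let $x_2,x_3$ be the two largest $x_j$. Let $\mathcal B$ be the set of parameters with

$$t\in[\tfrac18,\tfrac14]\,\epsilon^{1-y},\qquad b_1,\ 1-a_1\in[\tfrac18,\tfrac14]\,\epsilon^\sigma,$$

$$b_j\in[\tfrac14,\tfrac12],\qquad u_j\in[\tfrac18,\tfrac14]\,\epsilon^{y-x_j}\qquad(j\ge2).$$

Its mass is $\asymp\epsilon^{f_H}$. Since $\sigma=0$ or $y=1$, each value of $X_1$ has probability at least $3/32$. Hence $\theta\ge\frac38\,4^{-n}\ge\frac32\delta$ on $\mathcal B$. By Lemma 8 and the constraints, $h(\theta,M_G)=O(\epsilon)$ on $\mathcal B$.

We claim that, under the uniform distribution on $\mathcal B$, every $z$ satisfies

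$$P\big(\theta\in B(z,\epsilon)\big)\lesssim\epsilon^{\,n+2\gamma+\sum x_j}=\epsilon^{n+g-f_G}.\tag{11}$$

The event fixes all means and central moments to within $O(\epsilon)$. Given $(t,a_1,b_1)$, each $c_j$ is uniform on an interval of length $\asymp\epsilon^{1-x_j}$. Given $c_j$ as well, $p_j$ is uniform on an interval of length $1/4$. So each feature $j\ge2$ contributes a factor $O(\epsilon^{1+x_j})$. It remains to confine $(t,a_1,b_1)$ to a fraction $O(\epsilon^{1+2\gamma})$ of its range.

If $\gamma=0$, the condition on $p_1$ suffices: vary $b_1$ when $\sigma=0$, and vary $t$ when $y=1$.

If $\gamma>0$, then $z_{23}$ and $z_{123}$ have order $\epsilon^{1-\gamma-\sigma}$, and $c_2,c_3$ are at least as large. By Eq. 8, $\alpha$ and $\beta$ are determined with relative error $O(\epsilon^{\gamma+\sigma})$. The same holds for $t$ and $u_1$, because $1/v=4+\beta^2/\alpha$, $u_1^2=1/(v\alpha)$ and $t\le1/4$. The coordinates $(t,u_1,p_1)$ preserve volume. In them the permitted set has volume $O(\epsilon^{1-y}\epsilon^{2\gamma+2\sigma}\epsilon)$, out of a total $\asymp\epsilon^{1-y+2\sigma}$. This proves Eq. 11.

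Let $\nu'$ be the image of the prior restricted to $\mathcal B$. Whenever $\nu'(B(z,\epsilon))>0$, the reverse form of Eq. 9, followed by Eq. 11, gives

$$\nu_G(B(z,C\epsilon))\gtrsim\epsilon^{n+g}\gtrsim\epsilon^{f_G-f_H}\,\nu'(B(z,\epsilon)).$$

Integrating over $z$ yields $\mathbb J(C\epsilon)\gtrsim\epsilon^{f_H}\min\{1,\epsilon^{f_G-f_H}\}=\epsilon^{\max\{f_H,f_G\}}$. ∎

## PROOF OF THEOREM 7

Let $\epsilon=N^{-1/2}$. Suppose that $\theta$ is bounded away from the boundary of $\Upsilon$ and is within $O(\epsilon)$ of a point $q\in M_j$. Bounding $K$ by the $\chi^2$ divergence gives $E_\theta\,NK(Y\|q)=O(1)$. Hence, for any model $M_i$,

$$\ell_i-\ell_j\le NK(Y\|q),\quad\text{which is uniformly bounded in probability.}\tag{12}$$

**First claim.** Take a hub with two neighbors, labeled 2 and 3. For a small $y>0$, use the configuration with $\sigma=0$, $x_2=x_3=y/2$ and all other $x_j=0$. The corresponding set $\mathcal B$ has mass $\gtrsim\epsilon^{1+ny}$. By Eq. 11, each $\epsilon$-ball has conditional probability $O(\epsilon^{n+y})$.

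On $\mathcal B$ all central moments of order at least two are $O(\eta)$, where $\eta=\epsilon^{1-y/2}$. So the $\eta$-neighborhood of the image of $\mathcal B$ is covered by $O(\eta^{-n})$ balls of radius $\eta$.

A fixed semialgebraic set of dimension $d$ meets any ball of radius $\eta$ in a set that is covered by $O((\eta/\epsilon)^d)$ balls of radius $\epsilon$ (Yomdin & Comte, 2004, Chapter 5). For a listed submodel of dimension at most $n+1$, we thus need $O(\epsilon^{-n-y/2})$ balls in all. The conditional probability that $\theta$ is within $\epsilon N^{o(1)}$ of this submodel is at most $\epsilon^{y/2}N^{o(1)}$, which tends to zero.

By Eq. 3, with conditional probability tending to one, every plausible submodel of $M_H$ has dimension at least $n+2$. Almost all points of such a submodel are positive and lie outside $S$. By Theorem 3, a pointwise score charges $M_H$ the coefficient $(2n+1)/2$. It charges $M_G$ the coefficient $(n+g)/2\le n$. By Eq. 12 it prefers $M_G$ with probability tending to one. Its error is therefore $\gtrsim N^{-(1+ny)/2}$ for every small $y>0$.

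**Third claim.** Let the penalty of $M_1$ exceed that of $M_2$ by the nonrandom amount $\tau_N$. The set $\mathcal B_1(0)$ from the proof of Theorem 5 has mass $\asymp\epsilon^{r_1-1}$, and its image lies within $O(\epsilon)$ of $M_2$. By Eq. 12 there is a constant $\tau$ such that, if $\tau_N>\tau$, the rule errs on this set with probability at least $1/2$. This proves the statement on BIC.

Now let $A_2\subsetneq A_1$ and $\tau_N\le\tau$. Choose $l\in A_1\setminus A_2$ and $l'\in A_2$. Take $\theta$ from $\mathcal B_2(r_1-1)$, which has mass $\asymp\epsilon^{r_2-r_1}$, and let $q$ be the distribution from which it was lifted. On a fixed fraction of this set, the parameters of $q$ satisfy $t_2|a_{2l'}-E_qX_{l'}|\ge c$.

For such $q$, add $s\epsilon$ to the parameter $a_{2l}$, where $s$ is a large constant. This gives $\theta'\in M_1$ with $|\text{Cov}(X_l,X_{l'})|\ge cs\epsilon$. The covariance vanishes on $M_2$, so $h(\theta',M_2)\gtrsim s\epsilon$. By Eqs. 2 and 3, for large $s$ the event $\ell_1-\ell_2>\tau$ has probability at least $1/2$ under $\theta'$.

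Since $|\theta'-\theta|=O(\epsilon)$, the likelihood ratio of the two samples has a bounded second moment. By the Cauchy–Schwarz inequality, the same event has probability at least $c$ under $\theta$. So the error is $\gtrsim\epsilon^{r_2-r_1}$ in this case, and $\gtrsim\epsilon^{\max\{r_1-1,\,r_2-r_1\}}$ for every $\tau_N$.

**Second claim.** Repeat the last argument with $M_1=M_H$ and $M_2=M_G$. If $\tau_N>\tau$, use the set $\mathcal B$ with $y=\sigma=0$, whose mass is $\asymp\epsilon$. If $\tau_N\le\tau$, take $\theta=q\in M_G$ with all parameters in $[3/8,5/8]$, regarded as a point of $M_H$ whose hidden variable is the center. Let $l'$ be the center and $l$ an isolated node. The error is then bounded below by a constant. ∎

## THE EXAMPLES

In every configuration $\sum x_j\le\Delta$ and $\gamma\le1$, so $f_G\ge g-\Delta-2$. The configuration $y=\sigma=0$ has $\max\{f_H,f_G\}=\max\{1,g\}$. Without edges, $f_H\ge1$ always.

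In a forest, the neighbors of a node are pairwise nonadjacent. Hence $\gamma=0$. If no node has two parents and $\Delta\ge2$, the largest possible $\sum x_j$ is $\Delta(y+\sigma)/2$.

For a spanning tree, $g=n-1$. If $\sigma=0$, then $f_H\le f_G$, and the minimum is $n-1-\Delta/2$. If $y=1$, then $f_H\ge f_G$, and we minimize $n-1+2\sigma-\Delta(1+\sigma)/2$ over $\sigma\in[0,1]$. This gives the tabulated value. The Markov chain is the case $\Delta=2$.

For the star, $n=2k+1$ and $g=k$. If $y=1$, then $f_H\ge k$. If $\sigma=0$, the best values are $f_H=1+(3k/2-1)y$ and $f_G=k-ky/2$. They meet at $y=(k-1)/(2k-1)$, with the common value $k(3k-1)/(4k-2)<k$.

Finally let $\delta=0$, and let $G$ have $k$ components that are single edges. On $M_H$ we have $z_{ij}z_{i'j'}=z_{ii'}z_{jj'}$ for distinct indices. Near $M_G$, if $ij$ and $i'j'$ are two of these edges, the right side is $O(\epsilon^2)$. So if a point of $M_G$ is within $2\epsilon$ of $M_H$, all but at most one of the $k$ edge covariances are $O(\epsilon)$. Under the uniform prior these covariances are independent. Each has the form $w(1-w)(w'-w'')$ with $w,w',w''$ independent and uniform on $[0,1]$, and is $O(\epsilon)$ with probability $O(\epsilon|\ln\epsilon|)$. Thus $\mathbb J(\epsilon)\lesssim(\epsilon|\ln\epsilon|)^{k-1}$, and $\kappa\ge(k-1)/2$.
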